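\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

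\title{Order-Optimal Safety Certification of Black-Box Perception Modules\\ for Accessible Analytic Systems via Dithered Barrier Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety guarantees for perception-based control usually start from a bound on the perception error at every state, whereas test data only bound how often the error is large. We determine what this weaker information is worth. We consider known, real analytic, accessible control affine systems of dimension at least two, with bounded inputs, a compact safe set that has a Control Barrier Function, and initial states bounded away from its boundary. The perception error is a fixed measurable function of the state. It may be arbitrarily large on a set of small volume $\eta$, and is elsewhere within the tolerance of a measurement-robust filter. We show that averaging the filter and adding a small periodic dither, drawn at random once, keeps the system safe for all time with probability at least $1-\exp(-c\eta^{-1/(D-1)})$. Here $D$ is the generic homogeneous dimension of the dynamics, an integer computed from Lie brackets. If no open-loop input is safe, this rate is optimal up to the constant $c$ among all controllers that act on the state estimate. In that case, certifying a black-box module at risk $\delta\to0$ takes $\Theta(\log^D(1/\delta))$ exactly labelled samples, whether they are drawn uniformly or chosen adaptively.
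\end{abstract}

\section{Introduction}

Robots increasingly close their feedback loops through learned perception modules, and the guarantees available for the two halves of such a loop do not match. Robust control asks for an error bound that holds at every state. A test set shows that the error is small at most states. The difference matters because a trajectory has zero volume: a module can be correct on nearly all of the state space and wrong along the whole path that the system takes.

Control Barrier Functions (CBFs) \cite{ames} are a standard tool for enforcing safety. Dean, Taylor, Cosner, Recht and Ames \cite{mrcbf} introduced Measurement-Robust CBFs (MR-CBFs), which tolerate a pointwise bounded estimation error. Later filters remove the need to know the bound \cite{nanayakkara} or enforce it less conservatively \cite{tan}. Pointwise bounds can be derived from dense data when smoothness constants of the sensor are known \cite{mrcbf,deanrecht}. Lyapunov conditions that fail on a set of small volume have been treated in a similar spirit, with a tolerable volume that depends on Lipschitz constants of the closed loop \cite{liu,boffi}. Conformal methods \cite{yang,dixit,mirzaee} calibrate a black-box model directly and can cover sources of uncertainty that we do not. However, split conformal prediction needs at least $1/\delta-1$ calibration samples for miscoverage $\delta$, and its guarantee is tied to the calibration distribution.

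The authors of \cite{mrcbf} regard pointwise bounds as necessary for safety, observe that learning theory mostly provides mean errors, and single out this gap for future research. They also propose sampling non-uniformly to meet the needs of the barrier condition. We study both issues in their error model, in which the perception error is an unknown deterministic function of the state, but we assume no smoothness of that function. We ask how safe a system can be made given only an average-case error bound, and how many labels it takes to certify a given level of safety.

This paper makes three contributions. They concern known, accessible, real analytic systems with bounded inputs and a compact safe set, started away from its boundary. First, we give a modification of any measurement-robust filter with a positive margin. If the perception error exceeds the tolerance of the filter on a set of small volume $\eta$, the modified filter is safe for all time, except with probability $\exp(-c\eta^{-1/(D-1)})$. The integer $D$ depends only on the Lie brackets of the dynamics. Second, when no open-loop input is safe, we prove a matching lower bound for every controller that acts on the state estimate. Third, under the same condition, we show that $\Theta(\log^D(1/\delta))$ exact labels are necessary and sufficient to certify a black-box module at risk $\delta$. To our knowledge, these are the first matching bounds for either question. The constants depend on the control problem and may be large, but they do not depend on the module.

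Several ideas in the proofs come from elsewhere. Smoothing by dither is classical \cite{zames}, and converting average-case into worst-case correctness by random queries is the principle of self-correction \cite{blr}. The closest precedent for our main estimate is Marstrand's theorem that a set of small area cannot contain a congruent copy of every unit-length curve \cite{marstrand}, together with its strengthening by F\"assler and Orponen through random multiscale graphs \cite{fassler}. That integration along a random path makes a measurable function continuous in the starting point is the theme of regularization by noise \cite{davie,catellier,gerencser}. One lemma adapts Sussmann's construction of universal inputs \cite{sussmann}. What we add is an estimate of this type for nonlinear underactuated systems with its sharp tail, the lower bounds, and the consequences for safety.

Section \ref{sec:background} recalls barrier functions and defines $D$. Section \ref{sec:dither} introduces the dithered filter and shows that its failure rate is optimal. Section \ref{sec:data} determines the amount of data needed for certification, and Section \ref{sec:examples} gives examples. Proofs are in the appendices.

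\section{Background}
\label{sec:background}
This section fixes the control problem and the perception model, and defines the exponent that appears in our bounds.

We study the system
\begin{equation}\label{eq:sys}
\dot\bx=\mb f(\bx)+\mb g(\bx)\bu,\qquad \bx\in\R^n,\quad \bu\in\U\subset\R^m,
\end{equation}
where $n\ge2$, the functions $\mb f$ and $\mb g$ are known and real analytic on $\R^n$, and $\U$ is compact and convex with $\mb 0$ in its interior. The \textit{safe set} $\C\triangleq\{\bx: h(\bx)\ge0\}$ is compact, with $h$ continuously differentiable. The set of initial states $\X_0\subset\{h>0\}$ is nonempty, compact, and equal to the closure of its interior. These conventions hold throughout. We write $\vol$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm.

Given a continuous, strictly increasing function $\alpha$ with $\alpha(0)=0$, let
\[
\Gamma(\bx,\bu)\triangleq L_{\mb f}h(\bx)+L_{\mb g}h(\bx)\bu+\alpha(h(\bx)).
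\]

\begin{definition}[\textit{Control Barrier Function}, \cite{ames,mrcbf}]
The function $h$ is a CBF on $\C$ if, for some such $\alpha$, we have $\max_{\bu\in\U}\Gamma(\bx,\bu)>0$ for every $\bx\in\C$.
\end{definition}

As in \cite{mrcbf}, a sensor produces $\by=\mb p(\bx)$, and a learned map $\widehat{\mb q}$ returns the estimate
\[
\xh=\widehat{\mb q}(\mb p(\bx))=\bx+\be(\bx).
\]
We identify a \textit{module} with its error $\be:\R^n\to\R^n$, which may be any Borel function. Our starting point is a filter that tolerates small errors.

\begin{assumption}[\textit{Robust Filter}]\label{as:filter}
There are $\epsilon,\mu>0$ and a Borel map $\mb k:\R^n\to\U$ such that $\Gamma(\bx,\mb k(\xh))\ge\mu$ whenever $\bx\in\C$ and $\|\xh-\bx\|\le\epsilon$.
\end{assumption}

This holds if $\mb k$ satisfies the MR-CBF constraint of \cite{mrcbf} with margin $\mu$,
\[
\Gamma(\xh,\mb k(\xh))-\epsilon\big(\mathfrak L_{L_{\mb f}h}+\mathfrak L_{\alpha\circ h}+\mathfrak L_{L_{\mb g}h}\|\mb k(\xh)\|\big)\ge\mu,
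\]
on the closed $\epsilon$-neighborhood of $\C$, where $\mathfrak L$ denotes Lipschitz constants on that neighborhood. It also holds for every CBF once $\epsilon$ and $\mu$ are small. To see this, take a finite $\epsilon$-net of $\C$, let $\mb k(\xh)$ maximize $\Gamma$ at the net point nearest to $\xh$, and use uniform continuity of $\Gamma$ on $\C\times\U$.

The \textit{failure set} of a module is
\[
\B(\be)\triangleq\{\bx\in\C:\|\be(\bx)\|>\epsilon\}.
\]
A pointwise bound says that this set is empty. We will assume only that $\vol\B(\be)\le\eta$. By Markov's inequality, this follows from the mean-square bound $\int_\C\|\be\|^2\,d\bx\le\epsilon^2\eta$.

A \textit{controller} is a causal map from the signal $\xh(\cdot)$ to a measurable input with values in $\U$. It may have unlimited memory, but it does not see the raw measurement $\by$. A \textit{randomized controller} also depends, measurably, on a random seed. The module is fixed before the seed is drawn. Upper bounds on probabilities are meant for outer probability.

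\begin{definition}[\textit{Safety}]
A controller is \textit{safe} for the module $\be$ if no closed-loop solution starting in $\X_0$ ever leaves $\C$.
\end{definition}

Finally, write $\mb g_0=\mb f$ and let $\mb g_1,\dots,\mb g_m$ be the columns of $\mb g$. For a word $I=(i_1,\dots,i_l)$ in $\{0,\dots,m\}$ of length $|I|=l$, let $\mb g_I$ be the iterated Lie bracket $[\mb g_{i_1},[\mb g_{i_2},\dots,\mb g_{i_l}]]$.

\begin{definition}[\textit{Homogeneous Dimension}]
Let $D(\bx)$ be the least value of $|I_1|+\dots+|I_n|$ for which $\mb g_{I_1}(\bx),\dots,\mb g_{I_n}(\bx)$ are linearly independent, with $D(\bx)=\infty$ if there are no such words. The \textit{generic homogeneous dimension} of \eqref{eq:sys} is $D\triangleq\min_{\bx\in\R^n}D(\bx)$.
\end{definition}

This is a standard invariant in sub-Riemannian geometry \cite{jean}. We have $D\ge n$, and by analyticity $D(\bx)=D$ on an open dense set.

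\begin{assumption}[\textit{Accessibility}]\label{as:rank}
$D(\bx)<\infty$ for every $\bx\in\C$.
\end{assumption}

This is the usual Lie algebra rank condition. It is an open condition, so it holds on an open set $\Omega$ containing the closed $r_0$-neighborhood $K$ of $\C$, for some $r_0>0$. We put $V\triangleq\max_{K\times\U}\|\mb f+\mb g\bu\|$ and $\Delta_0\triangleq\min\{1,r_0/V\}$. Solutions starting in $\C$ stay in $K$ for time $\Delta_0$.

\section{Dithered Measurement-Robust Filters}
\label{sec:dither}
In this section we modify the filter $\mb k$ so that it tolerates a failure set of small volume, and show that the resulting failure rate cannot be improved.

The barrier condition is affine in the input. An average of filter outputs over a short period therefore satisfies it, provided that most of the estimates in that period were accurate. This suggests averaging the filter while moving the state in a way that prevents it from lingering in the failure set.

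\begin{definition}[\textit{Dithered Filter}]
Given a period $\Delta>0$, a weight $\lambda\in(0,1)$ and a measurable \textit{dither} $\mb d:[0,\Delta)\to\lambda\U$, the dithered filter applies
\begin{equation}\label{eq:df}\tag{DF}
\bu(t)=(1-\lambda)\bar\bu_i+\mb d(t-i\Delta)\quad\text{for }t\in[i\Delta,(i+1)\Delta),\qquad
\bar\bu_{i+1}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\mb k(\xh(t))\,dt,
\end{equation}
with $\bar\bu_0=\mb 0$.
\end{definition}

The input lies in $\U$ by convexity. It is determined at the start of each period, so the closed loop has unique solutions even when $\be$ is discontinuous. The motion during a period that starts in $\C$ is determined by the pair $\bz=(\bx,\mb b)\in\Z\triangleq\C\times(1-\lambda)\U$ of initial state and held input. Let $\varphi_\bz$ denote the solution from $\bx$ under the input $\mb b+\mb d(\cdot)$.

Perception errors influence which pairs $\bz$ occur, and infinitely many pairs may occur over an infinite horizon. We therefore need a single dither that works for all of them.

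\begin{theorem}\label{thm:escape}
Let Assumption \ref{as:rank} hold, and fix $\theta,\lambda\in(0,1)$ and $\Delta\in(0,\Delta_0]$. There are $c,\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ there is a random dither $\mb d$ with the following property. For every Borel set $\B\subset\R^n$ with $\vol\B\le\eta$,
\[
\Prob\left(\sup_{\bz\in\Z}\ \frac1\Delta\int_0^\Delta\mb 1_\B(\varphi_\bz(t))\,dt>\theta\right)\le\exp\big(-c\,\eta^{-1/(D-1)}\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:escape}. The dither has three parts. A slow deterministic part keeps the state moving, and mostly away from points where the brackets degenerate. A random part, redrawn every $s$ units of time within the period, spreads the state over regions of volume about $s^D$. The state passes through about $1/s$ essentially disjoint regions of this kind. If $\eta\ll s^{D-1}$, most of them are nearly free of $\B$, and this gives the tail $e^{-c/s}$. A series of much faster and weaker random parts makes the time spent in $\B$ nearly the same for nearby $\bz$, which gives the supremum.

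\begin{theorem}\label{thm:safe}
Let Assumptions \ref{as:filter} and \ref{as:rank} hold. For all sufficiently small $\lambda$ and $\Delta$ there are $c,\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ there is a random dither with the following property. For every module with $\vol\B(\be)\le\eta$, the controller \eqref{eq:df} satisfies
\[
\Prob\big(\bx(t)\in\C\text{ for all }t\ge0\text{ and all }\bx(0)\in\X_0\big)\ge1-\exp\big(-c\,\eta^{-1/(D-1)}\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:safe}. The tolerance $\epsilon$ is the same as that of the original filter. The proof uses only that the policy $\bx\mapsto\mb k(\bx+\be(\bx))$ satisfies $\Gamma\ge\mu$ on $\C$ outside a set of volume $\eta$. It therefore applies equally to an end-to-end learned policy with this property.

A lower bound requires that the task cannot be solved without perception.

\begin{assumption}[\textit{Need for Perception}]\label{as:need}
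No open-loop input $\bu:[0,\infty)\to\U$ keeps the solutions from all states of $\X_0$ in $\C$ for all time.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:filter}--\ref{as:need} hold. There are $c',\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ and every randomized controller, there are an initial state in $\X_0$ and a smooth module with
\[
\vol\{\be\ne\mb 0\}\le\eta\qquad\text{and}\qquad\int_{\R^n}\|\be\|^2\,d\bx\le\epsilon^2\eta
\]
for which the closed loop leaves $\C$ with probability at least $\exp(-c'\eta^{-1/(D-1)})$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Together, Theorems \ref{thm:safe} and \ref{thm:lower} show that the minimax failure probability is $\exp(-\Theta(\eta^{-1/(D-1)}))$, under either a volume bound or a mean-square bound.

A deterministic controller fails with probability zero or one, so by Theorem \ref{thm:lower} each such controller is unsafe for modules of arbitrarily small mean-square error. The call for pointwise bounds in \cite{mrcbf} is thus justified for deterministic controllers, and whenever zero risk is required. With randomization, mean errors suffice up to a risk that is smaller than any power of $\eta$.

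\section{Data Requirements for Certifying a Perception Module}
\label{sec:data}
We now determine how much labelled data is needed before a given module can be trusted in the loop.

\begin{definition}[\textit{Certification Procedure}]
A procedure with $N$ labels chooses states $\bx_1,\dots,\bx_N$ and observes $\be(\bx_1),\dots,\be(\bx_N)$. Each choice may depend measurably on a random seed and on the earlier observations. The procedure then either rejects the module, or accepts it and outputs a controller. It has \textit{risk} $\delta$ if:
\begin{enumerate}
\item every module with $\sup_\C\|\be\|\le\epsilon$ is accepted with probability at least $1/2$;
\item for every module, the probability of accepting it and outputting a controller that is not safe for it is at most $\delta$.
\end{enumerate}
Let $N^\star(\delta)$ be the least $N$ for which a procedure with risk $\delta$ exists.
\end{definition}

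\begin{theorem}\label{thm:labels}
Let Assumptions \ref{as:filter}--\ref{as:need} hold. There are $c_1,c_2>0$ such that for all sufficiently small $\delta$,
\[
c_1\log^D(1/\delta)\ \le\ N^\star(\delta)\ \le\ c_2\log^D(1/\delta).
\]
The upper bound does not need Assumption \ref{as:need}. It is attained by sampling uniformly from $\C$, accepting if no observed error exceeds $\epsilon$, and outputting \eqref{eq:df}.
\end{theorem}

The proof is in Appendix \ref{app:labels}. The lower bound covers every adaptive design. For black-box modules, then, targeted sampling saves at most a constant factor as $\delta\to0$.

For comparison, suppose $\be$ is known to have Lipschitz constant $\mathfrak L$. A grid of order $(\mathfrak L/\epsilon)^n$ states with errors below $\epsilon/2$ then certifies a pointwise bound, and this is the better route when $\mathfrak L$ is moderate. The bound in Theorem \ref{thm:labels} involves no such constant, and it does not depend on the dimension of the images or the size of the learned model.

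Some accessibility is essential, as the next result shows. It is also proved in Appendix \ref{app:labels}.

\begin{proposition}\label{prop:infinite}
If $D=\infty$ and Assumption \ref{as:need} holds, there is $\delta_0>0$ such that no procedure with finitely many labels has risk below $\delta_0$.
\end{proposition}

\section{Examples}
\label{sec:examples}
In this section we compute $D$ for several systems.

\paragraph{Inverted Pendulum:} For $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$, the fields $\mb f$ and $\mb g$ are independent when $x_2\neq0$, so $D=2$. The fields $\mb g$ and $[\mb f,\mb g]$ are independent everywhere, which gives Assumption \ref{as:rank}. Let $\C\subset\{|x_1|\le1\}$ be a small sublevel set of a quadratic Lyapunov function for a stabilizing linear feedback. It has a CBF, which gives Assumption \ref{as:filter}. Now take two solutions from $\X_0$ with equal initial velocities, the same input, and initial angle difference $w>0$. While both stay in $\C$ we have $\ddot w\ge w\cos1$, so one of them leaves, which gives Assumption \ref{as:need}. The optimal failure probability is $e^{-\Theta(1/\eta)}$, and $N^\star(\delta)=\Theta(\log^2(1/\delta))$.

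\paragraph{The Cost of Underactuation:} For $\dot\bx=\bu$ we have $D=n$. For a controllable single-input linear system $\dot\bx=A\bx+\mb bu$, the brackets of length $l\ge2$ are multiples of $A^{l-1}\mb b$. The vectors $A\bx,\mb b,\dots,A^{n-2}\mb b$ are independent at $\bx=A^{n-2}\mb b$, so $D=1+n(n-1)/2$.

\paragraph{Planar Segway:} The planar model in \cite{mrcbf} has four states and one input. With one input there are at most two independent brackets of length one and one of length two, so $D\ge1+1+2+3=7$. Suppose that $\mb f(\mb 0)=\mb 0$ and that the linearization $(A,\mb b)$ at this equilibrium is controllable. Then $\det(\mb f,\mb g,[\mb f,\mb g],[\mb f,[\mb f,\mb g]])$ has the nonzero linear part $\pm\det(A\bx,\mb b,A\mb b,A^2\mb b)$, and $D=7$.

\section{Conclusion}
For accessible analytic systems, an average-case bound on a static perception error gives safety for all time with high probability, once a robust filter is averaged and dithered. When perception is needed at all, the best failure probability is $\exp(-\Theta(\eta^{-1/(D-1)}))$ and certification costs $\Theta(\log^D(1/\delta))$ labels. Both exponents are set by the dynamics.

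The results have limits. They assume an exact model without disturbances, exact labels, and an error that depends on the state alone. The constants come from compactness arguments and may be exponentially unfavorable in $n$. The dither has infinitely many time scales, although their amplitudes decay very quickly, and we have not tested it numerically. The lower bounds do not cover controllers that inspect the raw measurements. Explicit constants, actuators of finite bandwidth, and changing environments are natural next problems.

\appendix

\section{Uniform Occupation Bound Proof}
\label{app:escape}
In this appendix we prove Theorem \ref{thm:escape}. Since $\theta$ is arbitrary, it suffices to prove it with $5\theta$ in place of $\theta$. The constants in $\lesssim$ and $O(\cdot)$ depend only on the system, the sets $\C$, $K$ and $\U$, and the numbers $\theta,\lambda,\Delta$. We use three classical results.

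\begin{itemize}
\item \textit{Krener's theorem} \cite{krener}. Let a family of smooth vector fields satisfy the rank condition near $\bx$. Then there are members $X_1,\dots,X_n$ and arbitrarily small positive times $t_1,\dots,t_n$ at which the map $(t_1,\dots,t_n)\mapsto e^{t_nX_n}\cdots e^{t_1X_1}\bx$ has rank $n$. This applies to the fields $\mb f+\mb g\bu$ with $\bu$ in any nonempty open set, since their linear span is that of $\mb g_0,\dots,\mb g_m$.

\item \textit{Nilpotent approximation} \cite{bellaiche,jean}. Let $D(\bx^\star)<\infty$. There are local coordinates centered at $\bx^\star$ and positive integers $w_1,\dots,w_n$ with sum $D(\bx^\star)$ for which the following holds, with $\Lambda_s=\mathrm{diag}(s^{w_1},\dots,s^{w_n})$. As $s\to0$, the fields $s\Lambda_s^{-1}\mb g_i(\Lambda_s\,\cdot)$ converge, with all derivatives on compact sets, to complete polynomial fields $\widehat{\mb g}_i$. These satisfy the rank condition and are invariant under the same rescaling.

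\item \textit{The Brudnyi--Ganzburg inequality} \cite{bg}. If $P\ne0$ is a polynomial of degree at most $q$ and $Q\subset\R^p$ is a convex body, then $\vol\{\xi\in Q:|P(\xi)|\le\beta\}\le4p\,(\beta/\max_Q|P|)^{1/q}\vol Q$.
\end{itemize}

\subsection{Two Probabilistic Lemmas}

\begin{lemma}\label{lem:tv}
Let $\omega$ be uniform on $[0,1]^p$. Let $F:[0,1]^p\to\R^n$ be $C^2$ with first and second derivatives bounded by $L$, and let $J$ be an $n\times n$ minor of its Jacobian. Suppose that $G-F$ is bounded by $\rho$ and is $\rho$-Lipschitz, where $0<\rho\le1$. Then for every $\beta>0$ and every Borel set $A$,
\[
|\Prob(F(\omega)\in A)-\Prob(G(\omega)\in A)|\le\Prob(|J(\omega)|<\beta)+L'\sqrt\rho/\beta,
\]
where $L'$ depends only on $p$, $n$ and $L$.
\end{lemma}

\begin{proof}
In this proof constants depend only on $p$, $n$ and $L$. Partition $[0,1]^p$ into cubes of side $r\in[\sqrt\rho/2,\sqrt\rho]$. The cubes on which $|J|<\beta$ throughout have total volume at most $\Prob(|J|<\beta)$.

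Any other cube contains a point $\omega_\star$ with $|J(\omega_\star)|\ge\beta$. Write $\omega=(\omega',\omega'')$, where $\omega'\in\R^n$ holds the variables of the minor. The matrix $S=\partial_{\omega'}F(\omega_\star)$ satisfies $\|S^{-1}\|\lesssim1/\beta$ by Cramer's rule. Fix $\omega''$, and let $Q'\subset\R^n$ be the corresponding slice of the cube. For $H\in\{F,G\}$ define
\[
\widetilde H(\omega')=\omega_\star'+S^{-1}\big(H(\omega',\omega'')-F(\omega_\star',\omega'')\big).
\]
On $Q'$, the map $\widetilde H-\mathrm{id}$ has Lipschitz constant $\lesssim(r+\rho)/\beta$ and norm $\lesssim(r^2+\rho)/\beta$. It is therefore $\kappa$-Lipschitz and bounded by $\kappa r$, where $\kappa$ is a constant multiple of $\sqrt\rho/\beta$. We may assume $\kappa\le1/2$, since otherwise the claim is trivial.

Then $\widetilde H$ has a $(1-\kappa)^{-1}$-Lipschitz inverse, and maps $Q'$ into the concentric cube of side $(1+2\kappa)r$. For every Borel set $A'$,
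\[
\frac{\vol\widetilde H^{-1}(A')}{r^n}\le(1-\kappa)^{-n}\left(\frac{\vol(A'\cap Q')}{r^n}+(1+2\kappa)^n-1\right)\le\frac{\vol(A'\cap Q')}{r^n}+O(\kappa).
\]
Applying this also to the complement of $A'$ shows that $\widetilde F$ and $\widetilde G$ both send the uniform law on $Q'$ to within $O(\kappa)$ of itself in total variation. They are obtained from $F$ and $G$ by the same affine bijection. Hence the laws of $F$ and $G$ on the slice differ by $O(\kappa)$. Averaging over slices and cubes proves the lemma.
\end{proof}

\begin{lemma}\label{lem:azuma}
Let $Y_1,\dots,Y_\nu\in[-1,1]$ be adapted to a filtration $(\F_i)$, with $\F_i=\F_0$ for $i<0$. For $1\le\ell\le\nu$ and $\beta>0$,
\[
\Prob\Big(\frac1\nu\sum_{i=1}^\nu\big(Y_i-\E[Y_i\mid\F_{i-\ell}]\big)>\beta\Big)\le\ell\exp\big(-\beta^2\nu/(16\ell)\big).
\]
\end{lemma}

\begin{proof}
The terms in one residue class modulo $\ell$ are at most $2\nu/\ell$ martingale differences, each bounded by $2$. Apply the Azuma--Hoeffding inequality to each class with threshold $\beta\nu/\ell$.
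\end{proof}

\subsection{The Short-Time Endpoint Map}

For $\xi=(\bu_1,\dots,\bu_\ell,r)\in\U^\ell\times[0,1]$, let $E(\bx,s,\xi)$ be the state reached from $\bx$ by applying $\bu_1,\dots,\bu_{\ell-1}$ for time $s$ each, and then $\bu_\ell$ for time $rs$.

\begin{lemma}\label{lem:jac}
There are an integer $\ell$, an $n\times n$ minor $J$ of $\partial E/\partial\xi$, and an integer $D'\le D$ such that
\[
J(\bx,s,\xi)=s^{D'}\big(P(\bx,\xi)+O(s)\big)\qquad\text{as }s\to0,
\]
uniformly for $\bx\in K$ and $\xi\in\U^\ell\times[0,1]$. Here $P\not\equiv0$ is a polynomial in $\xi$ whose coefficients are analytic functions of $\bx\in\R^n$.
\end{lemma}

\begin{proof}
The map $E$ is analytic near $\{s=0\}$. By the Lie series for a flow, its Taylor coefficients in $s$ are polynomials in $\xi$ with coefficients analytic on $\R^n$. The same holds for each minor. It therefore suffices to find $\ell$, a minor, and a single point $(\bx^\star,\xi)$ at which $s^{-D}J$ has a nonzero limit. We then take $P$ to be the first Taylor coefficient of $J$ that is not identically zero.

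Choose $\bx^\star$ with $D(\bx^\star)=D$, and let $\widehat E_\ell(s,\xi)$ be the endpoint map of the nilpotent approximation, started at the origin. In the coordinates of that approximation, $\Lambda_s^{-1}E(\bx^\star,s,\cdot)\to\widehat E_\ell(1,\cdot)$ in $C^1$, and $\det\Lambda_s=s^D$. So we need only show that $\widehat E_\ell(1,\cdot)$ has rank $n$ somewhere, for some $\ell$. Since $\widehat E_\ell(s,\cdot)=\Lambda_s\widehat E_\ell(1,\cdot)$, we may replace the step $1$ by any $s>0$.

Apply Krener's theorem to the nilpotent system. It gives $n$ input values in $\U$ and a closed ball $Q\subset(0,\infty)^n$ of durations on which the endpoint $\Phi(t_1,\dots,t_n)$ is a diffeomorphism onto its image. Extend each of these inputs by its last value, and average it over each interval $[is,(i+1)s)$. Let $\Phi_s(t_1,\dots,t_n)$ be the state at time $t_1+\dots+t_n$ under the averaged input.

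The map $\Phi_s$ is continuous. Averaging changes the input by $O(s)$ in $L^1$, so $\Phi_s\to\Phi$ uniformly on $Q$. By Brouwer degree, $\Phi_s(Q)$ has nonempty interior for small $s$. This set lies in the union over $\ell$ of the images of $\widehat E_\ell(s,\cdot)$. By Sard's theorem, one of these maps has rank $n$ somewhere.
\end{proof}

Fix $\ell$, $J$ and $P$ from now on. Let $q\ge1$ bound the degree of $P$ in $\xi$. Let $\psi(\bx)$ be the sum of the squares of the coefficients of $P(\bx,\cdot)$, so that $\psi$ is analytic and not identically zero.

\subsection{The Deterministic Part of the Dither}

\begin{lemma}\label{lem:sweep}
There are $\sigma>0$, $a\in(0,1]$, an integer $\nu_{-1}$, and a function $\bv:[0,\Delta)\to\R^m$ that is constant on each of $\nu_{-1}$ equal pieces, with the following properties.
\begin{enumerate}
\item $\bv(t)+[0,2a]^m\subset\lambda\U$ for all $t$.
\item For every $\bz=(\bx,\mb b)\in\Z$, at least $(1-\theta)\nu_{-1}$ pieces are \emph{regular} for $\bz$, in the following sense. There is a unit vector $\mb n$ such that, for every measurable $\bw:[0,\Delta)\to[0,2a]^m$, the solution from $\bx$ under $\mb b+\bv+\bw$ satisfies $\psi(\bx(t))\ge\sigma$ on the piece, and $\mb n^\top\dot\bx(t)\ge\sigma$ almost everywhere on it.
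\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V$ be an open ball about $\mb 0$ with $2\mathcal V\subset\lambda\U$. The function $\Psi(\bx,\bu)=\psi(\bx)\|\mb f(\bx)+\mb g(\bx)\bu\|^2$ is analytic and not identically zero. For a polynomial input $\bar\bv$ with values in $\mathcal V$, write $\Psi_\bz(t)=\Psi(\bx(t),\mb b+\bar\bv(t))$, where $\bx(\cdot)$ is the solution from $\bx$ under $\mb b+\bar\bv$. This function of $t$ is analytic. We first find one $\bar\bv$ for which $\Psi_\bz\not\equiv0$ for all $\bz\in\Z$.

Fix $\bz$, and choose $\bv^\circ\in\mathcal V$ with $\Psi(\cdot,\mb b+\bv^\circ)\not\equiv0$. The zero set of this function is nowhere dense. By Krener's theorem, some input with values in $\mb b+\mathcal V$ steers $\bx$ to a point outside that zero set at a time $t^\circ\in(0,\Delta]$. Approximate this input in $L^1[0,t^\circ]$ by $\mb b$ plus a polynomial that has values in $\mathcal V$ and is close to $\bv^\circ$ at $t^\circ$. For this polynomial, $\Psi_\bz(t^\circ)\ne0$. Hence some derivative of $\Psi_\bz$ at $t=0$ is nonzero.

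That derivative is a continuous function of $\bz$ and of a finite jet of the polynomial. Since the system is time invariant, we obtain a jet with value in $\mathcal V$ and an open neighborhood $\mathcal O\subset\R^{n+m}$ of $\bz$ with this property: whenever $\bar\bv$ has that jet at a time $t$ at which $(\bx(t),\mb b)\in\mathcal O$, the same derivative of $\Psi$ along the solution is nonzero at $t$.

Cover $\Z$ by finitely many such neighborhoods $\mathcal O_1,\dots,\mathcal O_p$. Choose $r>0$ such that the $r$-ball about each point of $\Z$ lies in one of them, and choose distinct times $t_1,\dots,t_p\in(0,\min\{\Delta,r/V\})$. Multiplying Taylor polynomials by narrow bump functions gives a smooth function $[0,\Delta]\to\mathcal V$ with the $i$th jet at $t_i$ for each $i$. Polynomial approximation with derivatives, followed by a small Hermite correction, gives a polynomial $\bar\bv$ with the same properties. For any $\bz\in\Z$, all the points $(\bx(t_i),\mb b)$ lie within $r$ of $\bz$. So $(\bx(t_i),\mb b)\in\mathcal O_i$ for some $i$, and $\Psi_\bz\not\equiv0$.

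Each $\Psi_\bz$ now has finitely many zeros in $[0,\Delta]$. The measure of $\{t:\Psi_\bz(t)\le\beta\}$ is upper semicontinuous in $\bz$ and decreases to zero as $\beta\downarrow0$. By Dini's theorem, there is $\beta>0$ for which it is at most $\theta\Delta$ on all of $\Z$. Both factors of $\Psi$ are bounded on $K\times\U$. So there is $\sigma>0$ such that $\Psi_\bz(t)>\beta$ implies $\psi(\bx(t))\ge2\sigma$ and $\|\dot\bx(t)\|\ge2\sigma$.

Cut $[0,\Delta)$ into $\nu_{-1}$ equal pieces, and let $\bv$ take on each piece the value of $\bar\bv$ at its left endpoint. At least $(1-\theta)\nu_{-1}$ pieces contain a time $t'$ with $\Psi_\bz(t')>\beta$. For such a piece, let $\mb n$ be the direction of $\dot\bx(t')$. By Gronwall's inequality, the state and input under $\mb b+\bv+\bw$ on this piece are within $O(a+1/\nu_{-1})$ of the state and input under $\mb b+\bar\bv$ at $t'$, uniformly in $\bz$ and $\bw$. Both properties follow on taking $a$ small and $\nu_{-1}$ large.
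\end{proof}

\subsection{The Random Part of the Dither}

Put $\gamma=1/(4qm\ell)$, $R=2(D+n+2)$ and $M=R/\gamma$, which is an integer. Let $\nu_0$ be a multiple of $\nu_{-1}$, to be chosen later. All estimates below assume that $\nu_0$ exceeds a sufficiently large constant. For $j\ge0$ define
\[
\nu_{j+1}=\nu_j^M,\qquad s_j=\Delta/\nu_j,\qquad a_0=a,\qquad a_{j+1}=\nu_{j+1}^{-\gamma}=\nu_j^{-R}.
\]
Then $a_j\ge\nu_j^{-\gamma}$ and $\sum_{j'>j}a_{j'}\le2a_{j+1}\le a$ for every $j\ge0$. The \textit{cells of level $j$} are the intervals $[(i-1)s_j,is_j)$ for $1\le i\le\nu_j$. Let the vectors $\zeta_{j,i}$ be independent and uniform on $[0,1]^m$, and let $\bw_j$ equal $a_j\zeta_{j,i}$ on the $i$th cell of level $j$. The dither is
\begin{equation}\label{eq:dither}
\mb d=\bv+\sum_{j\ge0}\bw_j .
\end{equation}
The sum takes values in $[0,2a]^m$, so Lemma \ref{lem:sweep} applies to it.

Fix a level $j$. Let $\F_i$ be generated by $\zeta_{j,1},\dots,\zeta_{j,i}$ together with all variables of all other levels. For $i\ge\ell$, the \textit{block} of cell $i$ is the union of cells $i-\ell+1,\dots,i$. Call cell $i$ \textit{interior} if $i\ge\ell$ and its block lies in one cell of level $j-1$, or in one piece of $\bv$ when $j=0$. At most $\ell\nu_{j-1}$ cells are not interior.

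Let $\bx_i^\bz$ be the value of $\varphi_\bz$ at the start of the block of cell $i$. It is $\F_{i-\ell}$-measurable. Let $Y_i^\bz(A)$ be the fraction of cell $i$ that $\varphi_\bz$ spends in $A$, and let $\pi_i^\bz$ be the random probability measure $\pi_i^\bz(A)=\E[Y_i^\bz(A)\mid\F_{i-\ell}]$.

\begin{lemma}\label{lem:local}
Let cell $i$ of level $j$ be interior, and suppose $\psi(\bx_i^\bz)\ge\sigma/2$. The following hold simultaneously for all Borel sets $A$.
\begin{enumerate}
\item[(a)] If $\bz'\in\Z$ and $\|\bz'-\bz\|\le a_{j+1}$, then $|\pi_i^{\bz'}(A)-\pi_i^\bz(A)|\lesssim\nu_j^{-\gamma}$.
\item[(b)] If $j=0$ and $\nu_0^{-1/2}\le\beta\le1$, then $\pi_i^\bz(A)\lesssim\nu_0^{-\gamma}+\beta^{1/q}+\nu_0^D\vol(A)/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\F_{i-\ell}$. On the block, $\mb b+\bv+\sum_{j'<j}\bw_{j'}$ is a constant $\bu$. Let $\omega=(\omega_1,\dots,\omega_\ell,r)$ be uniform on $[0,1]^{m\ell+1}$, and put
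\[
F(\omega)=E\big(\bx_i^\bz,s_j,\xi(\omega)\big),\qquad\xi(\omega)=(\bu+a_j\omega_1,\dots,\bu+a_j\omega_\ell,r).
\]
The first and second derivatives of $F$ are $\lesssim1$. Let $G(\omega)$ be the value of $\varphi_{\bz'}((i-1+r)s_j)$ when $(\zeta_{j,i-\ell+1},\dots,\zeta_{j,i})=(\omega_1,\dots,\omega_\ell)$. Then $\pi_i^{\bz'}$ is the law of $G(\omega)$.

By Gronwall's inequality, the solutions defining $F$ and $G$ start the block at distance $\lesssim a_{j+1}$. Their inputs differ by $\mb b'-\mb b+\sum_{j'>j}\bw_{j'}$, which has norm $\lesssim a_{j+1}$ and does not depend on $\omega$. So the two solutions, their velocities, and the coefficients of their variational equations all differ by $\lesssim a_{j+1}$. The derivatives in $\omega_1,\dots,\omega_\ell$ solve these variational equations, and the derivative in $r$ is almost everywhere $s_j$ times the velocity. Hence $G-F$ is bounded by $\rho$ and is $\rho$-Lipschitz, with $\rho\lesssim\nu_j^{-R}$.

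Let $J_F$ be the minor of $F$ corresponding to $J$. It equals $a_j^nJ$ or $a_j^{n-1}J$. Let $\nu_j^{-1/2}\le\beta\le1$. By Lemma \ref{lem:jac}, $|P(\bx_i^\bz,\xi(\omega))|\ge\beta$ implies $|J_F(\omega)|\ge a_j^ns_j^D\beta/2$. Since $\psi(\bx_i^\bz)\ge\sigma/2$, equivalence of norms on polynomials bounds the maximum of $|P(\bx_i^\bz,\cdot)|$ over $\U^\ell\times[0,1]$ below by a constant. The vector $\xi(\omega)$ lies in this convex body and has density at most $a_j^{-m\ell}$. The Brudnyi--Ganzburg inequality therefore gives
\begin{equation}\label{eq:small}
\Prob\big(|J_F|<a_j^ns_j^D\beta/2\big)\lesssim a_j^{-m\ell}\beta^{1/q}.
\end{equation}

Take $\beta=\nu_j^{-1/2}$. The right side of \eqref{eq:small} is then at most $\nu_j^{-1/(4q)}\le\nu_j^{-\gamma}$. The threshold is $\gtrsim\nu_j^{-(D+n+1)}$, while $\sqrt\rho\lesssim\nu_j^{-(D+n+2)}$. By Lemma \ref{lem:tv}, the laws of $F$ and $G$ differ by $\lesssim\nu_j^{-\gamma}$ in total variation. This holds also for $\bz'=\bz$, and (a) follows.

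For (b), let $F^\circ$ be obtained from $F$ by replacing $E$ with its Taylor polynomial of degree $R$ in $s$. Then $F^\circ$ is a polynomial map of bounded degree in $\omega$, and $\|F^\circ-F\|_{C^1}\lesssim\nu_0^{-R}$. The previous paragraph applies with $F^\circ$ in place of $G$. So the law of $F^\circ$ is within $O(\nu_0^{-\gamma})$ of $\pi_i^\bz$.

Now let $\beta$ be as in (b). The minor $J^\circ$ of $F^\circ$ differs from $J_F$ by $O(\nu_0^{-R})$, and $a_0=a$ is a constant. By \eqref{eq:small}, we have $|J^\circ|\ge a^ns_0^D\beta/4$ outside an event of probability $\lesssim\beta^{1/q}$. Fix the variables that are not in the minor. By B\'ezout's theorem, every point of $\R^n$ has a bounded number of preimages at which $J^\circ\ne0$. The change of variables formula then gives
\[
\Prob\big(F^\circ\in A,\ |J^\circ|\ge a^ns_0^D\beta/4\big)\lesssim\nu_0^D\vol(A)/\beta .\qedhere
\]
\end{proof}

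\subsection{Proof of Theorem \ref{thm:escape}}

By outer regularity, we may replace $\B$ by an open superset of volume at most $2\eta$. Let $\B'=\B\cap\{\psi>3\sigma/4\}$, which is open, and put
\[
W(\bz)=\frac1\Delta\int_0^\Delta\mb 1_{\B'}(\varphi_\bz(t))\,dt .
\]
By Lemma \ref{lem:sweep}, the fraction of time that $\varphi_\bz$ spends in $\B$ is at most $W(\bz)+\theta$. It thus suffices to show that $\sup_\Z W\le4\theta$ with the stated probability. At every level, $W(\bz)$ is the average of $Y_i^\bz(\B')$ over the cells.

\paragraph{Step 1: A single pair $\bz$.} Work at level $0$. Let $\mathcal G$ be the set of interior cells that lie in pieces regular for $\bz$. At most $\theta\nu_0+\ell\nu_{-1}$ cells are not in $\mathcal G$. For $i\in\mathcal G$, the measure $\pi_i^\bz$ is supported in the closed ball $A_i$ of radius $V\ell s_0$ about $\bx_i^\bz$.

Within a regular piece, $\mb n^\top\bx_i^\bz$ increases by at least $\sigma s_0$ from one cell to the next. So each point of $\R^n$ lies in at most $\nu_{-1}(2V\ell/\sigma+1)$ of the balls $A_i$. It follows that $\sum_{i\in\mathcal G}\vol(\B'\cap A_i)\lesssim\eta$ for every realization of the dither. Applying Lemma \ref{lem:local}(b) to the sets $\B'\cap A_i$ gives
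\[
\frac1{\nu_0}\sum_{i=1}^{\nu_0}\pi_i^\bz(\B')\le\theta+O\big(\nu_0^{-\gamma}+\beta^{1/q}+\nu_0^{D-1}\eta/\beta\big).
\]

We now choose the parameters, independently of $\B$. First take a small constant $\beta$, and then a small constant $c_0$. Let $\nu_0$ be the largest multiple of $\nu_{-1}$ with $\nu_0^{D-1}\eta\le c_0$. Finally take $\eta_0$ so small that $\nu_0$ is as large as required. Then $\nu_0\gtrsim\eta^{-1/(D-1)}$, and the right side above is at most $2\theta$. By Lemma \ref{lem:azuma},
\begin{equation}\label{eq:one}
\Prob\big(W(\bz)>3\theta\big)\le\ell\exp\big(-\theta^2\nu_0/(16\ell)\big).
\end{equation}

\paragraph{Step 2: Two nearby pairs.} Let $j\ge1$ and $\|\bz'-\bz\|\le a_{j+1}$, and work at level $j$. Consider an interior cell $i$. If $\psi(\bx_i^\bz)<\sigma/2$, then both solutions stay in $\{\psi\le3\sigma/4\}$ during the block, so $\pi_i^{\bz}(\B')=\pi_i^{\bz'}(\B')=0$. Otherwise Lemma \ref{lem:local}(a) applies. The fraction of cells that are not interior is at most $\ell\nu_{j-1}/\nu_j\le\ell\nu_j^{-1/2}$.

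Hence the average of $\pi_i^{\bz'}(\B')-\pi_i^\bz(\B')$ over all cells is always $\lesssim\nu_j^{-\gamma}$. Apply Lemma \ref{lem:azuma} to $Y_i^{\bz'}(\B')-Y_i^\bz(\B')$ with deviation $\nu_j^{-\gamma}$. Since $\gamma\le1/4$, there is a constant $L_0$ with
\begin{equation}\label{eq:two}
\Prob\big(W(\bz')-W(\bz)>L_0\nu_j^{-\gamma}\big)\le\ell\exp\big(-\sqrt{\nu_j}/(16\ell)\big).
\end{equation}

\paragraph{Step 3: All pairs.} For $j\ge1$, let $\Z_j\subset\Z$ be an $a_{j+1}$-net of size $\lesssim a_{j+1}^{-(n+m)}\le\nu_{j-1}^{M^2(n+m)}$. Apply \eqref{eq:one} to every point of $\Z_1$. For each $j\ge1$, apply \eqref{eq:two} to every $\bz'\in\Z_{j+1}$, with $\bz$ a nearest point of $\Z_j$. The probability that any of these events occurs is
\[
\lesssim\nu_0^{M^2(n+m)}e^{-\theta^2\nu_0/(16\ell)}+\sum_{j\ge1}\nu_j^{M^2(n+m)}e^{-\sqrt{\nu_j}/(16\ell)} .
\]
Since $\sqrt{\nu_j}\ge j\nu_0$ and $\nu_0$ is large, this probability is at most $\exp(-c\eta^{-1/(D-1)})$ for a constant $c>0$.

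If none of the events occurs, then $W\le3\theta+L_0\sum_{j\ge1}\nu_j^{-\gamma}\le4\theta$ on $\bigcup_j\Z_j$, which is dense in $\Z$. Because $\B'$ is open, $W$ is lower semicontinuous by Fatou's lemma. Therefore $W\le4\theta$ on all of $\Z$. \qed

\section{Dithered Filter Safety Proof}
\label{app:safe}
In this appendix we prove Theorem \ref{thm:safe}.

Put $\bar\Gamma=\mu+\max_{\C\times\U}|\Gamma|$ and $\theta=\mu/(4\bar\Gamma)$. Take any $\lambda\in(0,1)$ with $\lambda\diam(\U)\max_\C\|L_{\mb g}h\|\le\mu/4$. Take any $\Delta\le\Delta_0$ so small that $V\Delta$ is less than the distance from $\X_0$ to the complement of $\C$, and that
\[
|\Gamma(\bx,\bu)-\Gamma(\bx',\bu)|\le\mu/4\qquad\text{for all }\bu\in\U\text{ and }\bx,\bx'\in\C\text{ with }\|\bx-\bx'\|\le2V\Delta .
\]
Draw the dither of Theorem \ref{thm:escape}. Write $\mb k_\be(\bx)=\mb k(\bx+\be(\bx))$ and $\B=\{\bx\in\C:\Gamma(\bx,\mb k_\be(\bx))<\mu\}$. By Assumption \ref{as:filter}, $\B\subset\B(\be)$, so $\vol\B\le\eta$. With probability at least $1-\exp(-c\eta^{-1/(D-1)})$, every $\varphi_\bz$ spends at most a fraction $\theta$ of the period in $\B$. We show that safety holds on this event.

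Suppose that a solution from $\X_0$ leaves $\C$, and let $t^\star=\sup\{t:\bx([0,t])\subset\C\}$. Then $h(\bx(t^\star))=0$. By the choice of $\Delta$, we have $t^\star\in[i\Delta,(i+1)\Delta)$ for some $i\ge1$. During the preceding period the solution lies in $\C$, and it is a time shift of some $\varphi_\bz$. Since $\Gamma$ is affine in the input,
\[
\Gamma(\bx(t^\star),\bar\bu_i)\ge\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}\Gamma\big(\bx(t),\mb k_\be(\bx(t))\big)\,dt-\frac\mu4\ge\mu-\theta\bar\Gamma-\frac\mu4=\frac\mu2 .
\]
Every input $\bu$ applied in the current period is within $\lambda\diam\U$ of $\bar\bu_i$. As $\alpha(0)=0$, it satisfies $L_{\mb f}h(\bx(t^\star))+L_{\mb g}h(\bx(t^\star))\bu\ge\mu/4$. By continuity, $\dot h>0$ almost everywhere on some interval to the right of $t^\star$. This contradicts the definition of $t^\star$. So the solution stays in the compact set $\C$, and in particular exists for all time. \qed

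\section{Lower Bound Proof}
\label{app:lower}
In this appendix we prove a statement that implies both Theorem \ref{thm:lower} and the lower bound in Theorem \ref{thm:labels}. The idea is to blind the controller on a thin tube that contains an unsafe trajectory and avoids the labelled states. Constants depend only on the system and the sets $\C,K,\Omega,\U,\X_0$.

\begin{proposition}\label{prop:tube}
Let Assumptions \ref{as:rank} and \ref{as:need} hold. There are $L,\tau_0>0$ such that the following holds for all $\tau\in(0,\tau_0]$. Consider any procedure with $N\le\tau^{-D}$ labels that accepts the module $\be\equiv\mb 0$ with probability at least $1/2$. Then there are $\bx_0\in\X_0$ and a smooth module with $\|\be\|\le L$ and $\vol\{\be\ne\mb 0\}\le L\tau^{D-1}$ such that, with probability at least $e^{-L/\tau}$, the procedure accepts $\be$ and the closed-loop solution from $\bx_0$ leaves $\C$.
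\end{proposition}

Let $\varrho(\bx,\bx')$ be the infimum of the times in which $\bx$ can be steered to $\bx'$ within $\Omega$ by $\dot\bx=\sum_{i=0}^mv_i\mb g_i(\bx)$, with $\|v\|\le\max_{\bu\in\U}\|(1,\bu)\|$. Solutions of \eqref{eq:sys} in $K$ are $1$-Lipschitz for this metric. We write $B_\varrho(\bx,r)$ for its open balls.

We use the following results of Nagel, Stein and Wainger \cite{nsw}. The metric $\varrho$ induces the Euclidean topology on $\Omega$. Uniformly for $\bx\in K$ and small $r$, the volume of $B_\varrho(\bx,r)$ is comparable to
\[
\sum\big|\det\big(\mb g_{I_1}(\bx),\dots,\mb g_{I_n}(\bx)\big)\big|\,r^{|I_1|+\dots+|I_n|},
\]
where the sum is over words up to a length that suffices for the rank condition near $K$. Every term with exponent below $D$ vanishes. So there is an integer $D_1$ such that, for $\bx\in K$ and small $r$,
\begin{equation}\label{eq:nsw}
r^{D_1}\lesssim\vol B_\varrho(\bx,r)\lesssim r^D,\qquad\vol B_\varrho(\bx,2r)\lesssim\vol B_\varrho(\bx,r).
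\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:tube}]
\textbf{Step 1: Open-loop inputs fail with constant probability.} Given a horizon $T$ and a solution $\bx(\cdot)$ from $\X_0$, put $T'=\sup\{t\le T:\bx([0,t])\subset K\}$. Say that the solution \textit{exits} if $\bx(t)\notin\C$ for some $t\le T'$. We claim that there are $T,p_0>0$ such that, for every input, the solution from a uniformly random $\bx_0\in\X_0$ exits with probability at least $p_0$.

The set of inputs $[0,\infty)\to\U$ is weak$^*$ compact. For a control affine system, solutions on bounded intervals depend continuously on the initial state and on the input in this topology \cite{sontag}. By Assumption \ref{as:need}, each input drives some $\bx_0\in\X_0$ out of $\C$ at a finite time, before it leaves the interior of $K$. The same is then true for all nearby inputs and initial states. The nearby initial states in $\X_0$ have positive volume, because $\X_0$ is the closure of its interior. A finite subcover of the set of inputs proves the claim.

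\smallskip\noindent
\textbf{Step 2: The blind trajectory rarely approaches the labels.} Run the procedure on $\be\equiv\mb 0$, and let $S$ be the set of states that it labels. If it accepts, let $\bu(\cdot)$ be the response of its controller to the constant signal $\xh\equiv\mb 0$. Draw $\bx_0$ uniformly from $\X_0$, independently of the seed, and let $\bx(\cdot)$ be the solution under $\bu(\cdot)$. For $t\le T'$ put
\[
r(t)=\min\{\tau,\varrho(\bx(t),S)\},
\]
with $r\equiv\tau$ if $S$ is empty. This function is $1$-Lipschitz.

Condition on a seed that leads to acceptance. On the set $\{\bx_0:T'\ge t\}$, the flow $\bx_0\mapsto\bx(t)$ is injective, and its Jacobian determinant is bounded below by Liouville's formula. Hence $\Prob(t\le T',\ \bx(t)\in A)\lesssim\vol(A\cap K)$ for Borel sets $A$. A $\varrho$-ball that meets $K$ lies in a ball of twice the radius centered in $K$. So \eqref{eq:nsw} gives $\Prob(t\le T',\ r(t)<\rho)\lesssim N\rho^D$ for $\rho\le\tau$. Since $D\ge2$,
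\[
\E\Big[\frac{\mb 1_{t\le T'}}{r(t)}\Big]\le\frac1\tau+\int_0^\tau\Prob\big(t\le T',\ r(t)<\rho\big)\frac{d\rho}{\rho^2}\lesssim\frac1\tau+N\tau^{D-1}\le\frac2\tau .
\]
By Markov's inequality there is a constant $L_1$ such that, with conditional probability at least $1-p_0/2$,
\begin{equation}\label{eq:length}
\frac1{r(0)}+\int_0^{T'}\frac{dt}{r(t)}\le\frac{L_1}\tau .
\end{equation}
Let $\mathcal E$ be the event that the procedure accepts, the solution exits, and \eqref{eq:length} holds. By Step 1, $\Prob(\mathcal E)\ge p_0/4$.

\smallskip\noindent
\textbf{Step 3: Few tubes cover all outcomes.} For each radius $\rho\in\{2^{-j}\tau:j\ge0\}$, fix a maximal subset $\mathcal N_\rho$ of $K$ whose points are at mutual $\varrho$-distance at least $\rho$. On $\mathcal E$, the function $r$ has no zero on $[0,T']$, since a zero would make the integral in \eqref{eq:length} infinite.

Starting from $t_0=0$, and for as long as $t_i\le T'$, choose the radius $\rho_i$ and a point $\by_i\in\mathcal N_{\rho_i}$ so that
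\[
8\rho_i\le r(t_i)<16\rho_i,\qquad\varrho(\by_i,\bx(t_i))<\rho_i,
\]
and set $t_{i+1}=t_i+\rho_i$. On $[t_i,t_{i+1}]\cap[0,T']$ we have $7\rho_i\le r<17\rho_i$. In particular, each complete step contributes at least $1/17$ to the integral in \eqref{eq:length}. The sequence $(\rho_i,\by_i)$ therefore has at most $17L_1/\tau+1$ terms, and it satisfies
\[
\rho_0\ge\tau/(16L_1),\qquad\rho_{i+1}/\rho_i\in\{\tfrac12,1,2\},\qquad\varrho(\by_i,\by_{i+1})<4\rho_i .
\]
Call any sequence of radii and net points with these properties a \textit{code}.

By the lower volume bound in \eqref{eq:nsw}, there are $\lesssim\tau^{-D_1}$ choices for the first term of a code. By the doubling bound, there are $\lesssim1$ choices for each later term. So there are at most $e^{L_2/\tau}$ codes, for a constant $L_2$. To each code associate the open sets
\[
\T=\bigcup_iB_\varrho(\by_i,2\rho_i),\qquad\T^+=\bigcup_iB_\varrho(\by_i,3\rho_i).
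\]
By \eqref{eq:nsw}, $\vol\T^+\lesssim\tau^{D-1}$. For the code built from an outcome in $\mathcal E$, we have $\bx([0,T'])\subset\T$. We also have $S\cap\T^+=\emptyset$, because $\varrho(\by_i,S)>7\rho_i$.

It follows that there is one fixed code for which the event
\[
\mathcal E'=\big\{\text{the procedure accepts},\ \ \bx(\cdot)\text{ exits},\ \ \bx([0,T'])\subset\T,\ \ S\cap\T^+=\emptyset\big\}
\]
has probability at least $(p_0/4)e^{-L_2/\tau}$. By Fubini's theorem, we can also fix $\bx_0$ so that this bound holds over the seed alone.

\smallskip\noindent
\textbf{Step 4: The module.} For small $\tau_0$, the set $\T^+$ lies in a fixed compact subset of $\Omega$ and contains the closure of $\T$. Take a smooth function $\chi:\R^n\to[0,1]$ that equals $1$ on $\T$ and is supported in $\T^+$, and set
\[
\be(\bx)=-\chi(\bx)\,\bx .
\]
Then $\|\be\|\lesssim1$ and $\vol\{\be\ne\mb 0\}\lesssim\tau^{D-1}$. The estimate is $\xh=\mb 0$ on $\T$, and it is exact outside $\T^+$.

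Run the procedure on $\be$ with a seed in $\mathcal E'$. By induction on the labels, it chooses the same states and sees the same values as it did for $\be\equiv\mb 0$. So it accepts and outputs the same controller. The solution $\bx(\cdot)$ produces the signal $\xh\equiv\mb 0$ on $[0,T']$, so by causality it is a closed-loop solution there. It is the only one: any closed-loop solution agrees with it until first leaving the open set $\T$, which $\bx(\cdot)$ does not do. This solution leaves $\C$. Taking $L$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A randomized controller is a procedure with no labels that always accepts. Apply Proposition \ref{prop:tube} with $\tau$ defined by $L\tau^{D-1}\max\{1,L^2/\epsilon^2\}=\eta$.
\end{proof}

\section{Data Requirement Proofs}
\label{app:labels}
In this appendix we prove the results of Section \ref{sec:data}.

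\begin{proof}[Proof of Theorem \ref{thm:labels}]
For the upper bound, take $c$ from Theorem \ref{thm:safe}, and set
\[
\eta=\big(c/\log(1/\delta)\big)^{D-1},\qquad N=\big\lceil\vol(\C)\log(1/\delta)/\eta\big\rceil .
\]
For small $\delta$ we have $\eta\le\eta_0$ and $N\le c_2\log^D(1/\delta)$. Draw $N$ independent uniform states from $\C$, and accept if none lies in $\B(\be)$. A module with $\sup_\C\|\be\|\le\epsilon$ is always accepted. If $\vol\B(\be)>\eta$, the module is accepted with probability at most $e^{-N\eta/\vol\C}\le\delta$. If $\vol\B(\be)\le\eta$, the dithered filter is unsafe with probability at most $\delta$ by Theorem \ref{thm:safe}. So the procedure has risk $\delta$.

For the lower bound, put $\tau=2L/\log(1/\delta)$, which is at most $\tau_0$ for small $\delta$. Suppose that a procedure with risk $\delta$ used $N\le\tau^{-D}$ labels. By Proposition \ref{prop:tube}, for some module it would accept and output an unsafe controller with probability at least $e^{-L/\tau}=\sqrt\delta>\delta$. This is a contradiction, so $N^\star(\delta)>(\log(1/\delta)/(2L))^D$.
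\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:infinite}]
Let $K$ be any compact neighborhood of $\C$. Step 1 in the proof of Proposition \ref{prop:tube} did not use the rank condition, so it still gives $T$ and $p_0$. By Nagano's theorem \cite{nagano}, the orbits of the analytic fields $\mb g_0,\dots,\mb g_m$ partition $\R^n$ into immersed submanifolds whose tangent spaces are spanned by the brackets. Since $D=\infty$, every orbit has dimension less than $n$, and hence zero volume.

Let $\mathcal R(\bx_0)$ be the set of states reachable from $\bx_0$ within time $T$ without leaving $K$. It lies in the orbit of $\bx_0$, and it is compact by weak$^*$ compactness of the inputs. Consider a procedure that accepts $\be\equiv\mb 0$ with probability at least $1/2$, and run the experiment of Step 2. Almost surely $\bx_0$ lies in none of the finitely many orbits that meet $S$, so $S\cap\mathcal R(\bx_0)=\emptyset$.

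By Fubini's theorem, we can fix $\bx_0$ so that, with probability at least $p_0/2$, the procedure accepts, the solution exits, and $S$ misses $\mathcal R(\bx_0)$. For a sufficiently small bounded open neighborhood $\T^+$ of $\mathcal R(\bx_0)$, these events and $S\cap\T^+=\emptyset$ hold together with probability at least $p_0/4$. Let $\T$ be an open neighborhood of $\mathcal R(\bx_0)$ whose closure lies in $\T^+$. For the module of Step 4, the procedure then accepts and outputs an unsafe controller with probability at least $\delta_0=p_0/4$.
\end{proof}

\end{document}
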